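# The Approximation Threshold of Throttling Equilibria with $k$ Bids per Good

Claude

*Autonomous unpublished manuscript*

## Abstract

Under throttling, an advertising platform keeps each buyer within her budget by entering her into auctions with some probability. We determine exactly how well the resulting equilibria can be approximated in second-price auctions in which each good receives at most $k$ positive bids. For every fixed $k\ge 3$ and rational $\delta\in(0,1)$, finding a $\delta$-approximate throttling equilibrium is PPAD-complete if $\delta+\delta^{k-2}<1$, and takes polynomial time otherwise. The threshold is $1/2$ for three bids, where hardness was known for $\delta<1/19$, and $(\sqrt5-1)/2$ for four bids. The lower bound holds even when each buyer bids on at most three goods. The matching algorithm also solves the two-bid case in time polynomial in the input size and $\log(1/\delta)$, rather than $1/\delta$. Finally, we locate the corresponding threshold for generalized second-price auctions with any fixed click rates, where we leave open only the complexity at the threshold itself.

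## 1 Introduction

An advertiser on an internet platform takes part in a great many auctions and has one budget for all of them. *Throttling* enforces this budget without altering her bids: the platform admits her to each auction with a probability that it tunes on her behalf. Her expenditure depends on the probabilities of her competitors, so all of the probabilities have to be set together. At a *throttling equilibrium*, nobody overspends in expectation, and anybody who is throttled exhausts her budget.

Chen, Kroer and Kumar (2021a) studied the computation of these equilibria. In their $\delta$-approximate version, every buyer stays within budget, and either spends at least a $1-\delta$ fraction of it or participates with probability at least $1-\delta$. For second-price auctions, they gave an approximation scheme when each good has two positive bids, and proved PPAD-hardness for a small constant $\delta$ when three bids are allowed. They asked for the smallest $\delta$ that can be attained efficiently.

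Liu (2026) showed that no constant $\delta<1$ can be attained in unrestricted markets, unless PPAD is tractable. In his instances, however, the number of bids on a good grows without bound as $\delta\to1$. This leaves open how far the three-bid theorem can be improved and, more generally, what can be computed when each auction has a bounded number of competitors. We settle this for every bound.

### 1.1 Main Contributions

Call a market *$k$-sparse* if every good has at most $k$ positive bids. For $k\ge3$, let $\delta_k$ be the unique solution in $(0,1)$ of
$$\delta+\delta^{k-2}=1 .$$
Thus $\delta_3=1/2$, $\delta_4\approx0.618$, $\delta_5\approx0.682$ and $\delta_{10}\approx0.812$.

**Lower Bound:** For every fixed rational $0<\delta<\delta_k$, finding a $\delta$-approximate throttling equilibrium of a $k$-sparse second-price market is PPAD-complete (Theorem 3). In the hard instances each buyer bids on at most three goods, no positive bids are tied, and all numbers come from a fixed finite set.

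**Matching Algorithm:** For $\delta\ge\delta_k$ the problem can be solved in polynomial time (Theorem 7). This includes the critical case $k=3$, $\delta=1/2$. The algorithm solves at most $n+1$ convex programs, where $n$ is the number of buyers. With two bids per good, it works for every $\delta>0$ in time polynomial in the input size and $\log(1/\delta)$.

**Separate Tolerances:** We prove both results with a tolerance $\delta$ on expenditure and a separate tolerance $\sigma$ on participation. The boundary is then the curve $\delta+\sigma^{k-2}=1$. In particular, if a buyer who underspends must participate with probability exactly one, three bids per good give PPAD-hardness for every fixed $\delta\in(0,1)$.

**Generalized Second-price Auctions:** For position auctions with fixed click rates, the term $\sigma^{k-2}$ is replaced by a binomial average of the click rates (Theorem 11). Here we prove hardness strictly below the threshold and tractability strictly above it.

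### 1.2 Comparison with Earlier Bounds

Table 1 compares our second-price results with earlier ones. We know of no earlier polynomial-time guarantee for general $k$-sparse markets with $k\ge3$ and constant $\delta<1$.

| Bids per good | Earlier work | This paper |
|---|---|---|
| $2$ | Time polynomial in $1/\delta$ (Chen et al., 2021a) | Time polynomial in $\log(1/\delta)$ |
| $3$ | Hard for $\delta<1/19$ | Hard for $\delta<1/2$, easy for $\delta\ge1/2$ |
| $k$ | Hard for some $k=O\big(\frac{1}{1-\delta}(1+\log\frac1{1-\delta})\big)$ (Liu, 2026) | Hard for $k\ge3+\big\lfloor\frac{\ln(1-\delta)}{\ln\delta}\big\rfloor$, easy for all smaller $k$ |

*Table 1: Complexity of $\delta$-approximate second-price throttling equilibria. The constant $1/19$ was noted by Liu (2026). It results from combining Chen et al. (2021a) with Deligkas et al. (2024).*

The closest construction to ours is that of Liu (2026). He places *blockers* above a buyer and a price setter below her, so that she pays only if the price setter is present and all blockers are absent. We use this type of good, and like him we reduce from Pure-Circuit by threshold tests. In his reduction, a single good has to amplify the signal enough to outweigh all losses elsewhere. Our new ingredient is a chain of goods whose gains multiply, while the remaining losses grow only polynomially in the length of the chain. Any gain above one per good then suffices, and this yields the exact threshold.

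The chain also brings the number of goods per buyer down to three, whereas Liu's bound on this number grows as $\delta\to1$. Our algorithm shows that his bound on the number of bids per good has the optimal order, unless PPAD is tractable.

### 1.3 Additional Related Work

Throttling in deployed systems is described by Karande et al. (2013) and Agarwal et al. (2014). Balseiro et al. (2017) compare its equilibria with those of other budget-management methods. Shimizu (2026) and Huang et al. (2026) proved that *exact* second-price throttling equilibria are FIXP-complete with three bids per good. For multiplicative pacing, PPAD-hardness is due to Chen et al. (2021b). It was extended to constant error by Chen and Li (2025), and to every error below one by Liu (2026).

Our main algorithm borrows two general ideas. Enlarging a set of active constraints monotonically goes back to Chandrasekaran (1970). Strategy iteration with a convex program at each step was used for monotone concave equations by Gawlitza and Seidl (2010). They apply here because the second iterate of a linearized budget response turns out to be concave once the inner participation caps are resolved. The algorithm for position auctions adapts the two-bid dynamics of Chen et al. (2021a).

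## 2 Model

We use the model of Chen et al. (2021a). A *throttling game* has $n$ buyers, $m$ goods, rational bids $b_{ij}\ge0$ and rational budgets $B_i>0$, all written in binary. We write $i\succ_j\ell$ if $i$ outbids $\ell$ on good $j$, with ties resolved by a fixed priority order. Buyer $i$ participates with probability $\theta_i$, independently of the others. Each good goes to the highest participating bidder, who pays the next participating bid, or zero if there is none.

Buyer $i$ pays the bid of a lower buyer $\ell$ on good $j$ exactly when both participate and everybody in
$$D(i,j,\ell)=\{a\ne i: a\succ_j\ell\}$$
is absent. Define the *load* of buyer $i$ by
$$Q_i(\theta)=\frac1{B_i}\sum_j\ \sum_{\ell:\ i\succ_j\ell,\ b_{\ell j}>0} b_{\ell j}\,\theta_\ell\prod_{a\in D(i,j,\ell)}(1-\theta_a). \tag{1}$$
In expectation she spends the fraction $\theta_iQ_i(\theta)$ of her budget. In each term of (1), the buyers $i$ and $\ell$ and all members of $D(i,j,\ell)$ have positive bids. Hence $|D(i,j,\ell)|\le k-2$ in a $k$-sparse game.

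**Definition 1 (Approximate Throttling Equilibrium).** Let $\delta,\sigma\in[0,1)$. A vector $\theta\in[0,1]^n$ is a *$(\delta,\sigma)$-equilibrium* if, for every buyer $i$:

1. $\theta_iQ_i(\theta)\le1$.
2. If $\theta_iQ_i(\theta)<1-\delta$, then $\theta_i\ge1-\sigma$.

The $\delta$-approximate throttling equilibria of Chen et al. (2021a) are the $(\delta,\delta)$-equilibria. Separate tolerances were also considered by Liu (2026). Throughout, we write
$$h=1-\delta,\qquad \tau=1-\sigma .$$

**Lemma 2.** *Let $\theta$ be a $(\delta,\sigma)$-equilibrium. If $Q_i(\theta)\ge q>0$, then $\theta_i\le1/q$. If $Q_i(\theta)\le h/\tau$, then $\theta_i\ge\tau$.*

**Proof.** The first claim follows from condition 1. For the second, $\theta_i<\tau$ would give $\theta_iQ_i(\theta)<h$, which violates condition 2. ∎

## 3 Throttling in Second-price Auctions

The threshold has a simple explanation. No buyer is ever required to participate with probability above $1-\sigma$. If nobody does, then each product in (1) lies between $\sigma^{k-2}$ and $1$. When $\sigma^{k-2}\ge1-\delta$, this variation fits inside the tolerance on expenditure, and an algorithm can treat the loads as linear. When $\sigma^{k-2}<1-\delta$, part of the variation survives. We show that this part, however small, can be compounded until it simulates a circuit.

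### 3.1 Complexity of Finding Equilibria Below the Threshold

**Theorem 3.** *Fix an integer $k\ge3$ and rationals $\delta,\sigma\in(0,1)$ with $\delta+\sigma^{k-2}<1$. Finding a $(\delta,\sigma)$-equilibrium of a $k$-sparse second-price throttling game is PPAD-complete. This holds even if each buyer has at most three positive bids, the positive bids on each good are distinct, and all bids and budgets lie in a finite set that depends only on $k,\delta,\sigma$.*

A $(\delta,0)$-equilibrium is a $(\delta,\sigma)$-equilibrium for every $\sigma$. Taking $\sigma<1-\delta$ shows that finding a $(\delta,0)$-equilibrium of a 3-sparse game is PPAD-hard for every fixed $\delta\in(0,1)$.

We reduce from Pure-Circuit. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns each node $v$ a value $x[v]\in\{0,1,\bot\}$, subject to the following constraints.

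- **NOR**, with inputs $u,u'$ and output $v$: if $x[u]=x[u']=0$, then $x[v]=1$. If $x[u]=1$ or $x[u']=1$, then $x[v]=0$.
- **PURIFY**, with input $u$ and outputs $v,v'$: at least one of $x[v],x[v']$ lies in $\{0,1\}$. If $x[u]\in\{0,1\}$, then $x[v]=x[v']=x[u]$.

**Theorem 4 (Deligkas et al., 2024).** *Finding a solution of a Pure-Circuit instance is PPAD-complete.*

We may assume that each node is an input of at most one gate. If a node feeds several gates, let it feed them through a binary tree of new PURIFY gates. The tree copies the values $0$ and $1$, so any solution of the new instance restricts to a solution of the old one.

Before giving the construction, we describe its main gadget informally. Suppose a buyer participates with probability at least $\tau$ in one state of the input, and at most $p$ in the other. Let her set the price for a second buyer, who is outbid by $k-2$ blockers. Arrange for the blockers to be nearly absent in the first state, and to participate with probability at least $\tau$ in the second. The second buyer then carries the negated signal, and the ratio between her high and low levels is about
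$$\frac{\tau}{p}\cdot\frac{h}{\sigma^{k-2}} .$$
The tolerance costs the factor $h$, and the blockers supply the factor $\sigma^{-(k-2)}$.

A price setter pays nothing, so this step can be repeated $T$ times with no feedback along the chain. All blockers are driven by the original input through a binary tree. The tree loses a constant factor per level, which is polynomial in $T$ overall, whereas the gain of the chain is exponential in $T$.

**Constants.** Put $w_{\rm on}=\sigma^{k-2}$, so that $0<w_{\rm on}<h$. Choose a rational $\eta\in(0,1)$ small enough that
$$w_{\rm off}=(1-\eta)^{k-2}\qquad\text{satisfies}\qquad g:=\frac{h\,w_{\rm off}}{w_{\rm on}}>1 .$$
For a positive integer $T$, let
$$d=\lceil\log_2((k-2)T)\rceil,\qquad R=\frac{(2/h)^{d+2}}{\eta}.$$
Since $R$ grows polynomially in $T$, we can fix $T$ so that
$$g^{-T}\le\tau/R^2. \tag{2}$$
Note that $R\ge2/h$. Finally, set
$$c_t=\frac{h\,g^{t-1}}{\tau\,w_{\rm on}}\quad(1\le t\le T),\qquad M=\frac{2kc_T}{h}.$$
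All of these numbers are rational and depend only on $k,\delta,\sigma$.

**Goods.** Every good has the form $G(i,\ell,D,c)$. It has an *owner* $i$, a *price setter* $\ell$, a set $D$ of either $0$ or $k-2$ *blockers*, and a coefficient $c>0$. These buyers are all distinct. The price setter bids $cB_i$, the owner bids $2cB_i$, and the blockers, if any, bid $3cB_i,\dots,kcB_i$. All other bids are zero.

Call a set of buyers *on* if each member $a$ has $\theta_a\ge\tau$, and *off* if each has $\theta_a\le\eta$.

**Lemma 5.** *For every $\theta$, the good $G(i,\ell,D,c)$ contributes:*

1. *nothing to the load of $\ell$;*
2. *at most $kcB_i/B_a$ to the load of a blocker $a$;*
3. *exactly $c\,\theta_\ell W$ to the load of $i$, where $W=1$ if $D=\emptyset$. For nonempty $D$, we have $W\le w_{\rm on}$ if $D$ is on, and $W\ge w_{\rm off}$ if $D$ is off.*

**Proof.** No positive bid lies below that of $\ell$, and no blocker pays more than her own bid. The last claim follows from (1) with $W=\prod_{a\in D}(1-\theta_a)$. ∎

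**The amplifier.** The gadget $\mathrm{Amp}(u,\beta,z)$ has an input buyer $u$, a threshold $\beta\in\{\tau,\tau/R\}$ and an output buyer $z$. Its other buyers are new and bid on no goods outside the gadget.

The first part of the gadget is a tree of *relays*, each with budget $M$. The root has depth $1$, and we regard $u$ as its parent. Relays of depth at most $d$ have two children, those of depth $d+1$ have one child, and those of depth $d+2$ have none. Define
$$(\mathrm{hi}_0,\mathrm{lo}_0)=\Big(\beta,\frac\beta R\Big),\qquad(\mathrm{hi}_s,\mathrm{lo}_s)=\Big(\tau,\frac{\tau(2/h)^s}{R}\Big)\quad(1\le s\le d+2).$$
Then $\mathrm{lo}_s/\mathrm{hi}_s=(2/h)^s/R$ for $0\le s\le d+2$, and $\mathrm{lo}_s\le\eta$ for $1\le s\le d+2$. A relay $a$ of depth $s$ with parent $p$ owns the single good
$$G\Big(a,\ p,\ \emptyset,\ \frac{h}{2\tau\,\mathrm{lo}_{s-1}}\Big).$$

Each of the last two levels has $2^d\ge(k-2)T$ relays. From these two levels, choose disjoint sets $D_1,\dots,D_T$ of size $k-2$ such that the members of $D_t$ have depth congruent to $T-t$ modulo $2$.

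The second part is a *chain* of buyers $z_0,z_1,\dots,z_T=z$, each with budget $1$. Buyer $z_0$ owns no good. For $t\ge1$, buyer $z_t$ owns the single good $G(z_t,z_{t-1},D_t,c_t)$.

**Lemma 6.** *Suppose a game contains $\mathrm{Amp}(u,\beta,z)$, and $z$ acts only as a price setter outside this gadget. Then every $(\delta,\sigma)$-equilibrium satisfies*
$$\theta_u\ge\beta\ \Rightarrow\ \theta_z\ge\tau,\qquad\qquad\theta_u\le\beta/R\ \Rightarrow\ \theta_z\le\tau/R^2 .$$

**Proof.** Consider a relay $a$ of depth $s$ with parent $p$. She is a blocker on at most one good, and the owner of that good has budget $1$. By Lemma 5, that good adds at most $kc_T/M=h/2$ to her load. Lemma 2 now gives two implications.

- If $\theta_p\le\mathrm{lo}_{s-1}$, then $Q_a\le h/(2\tau)+h/2\le h/\tau$, so $\theta_a\ge\tau=\mathrm{hi}_s$.
- If $\theta_p\ge\mathrm{hi}_{s-1}$, then $Q_a\ge h\,\mathrm{hi}_{s-1}/(2\tau\,\mathrm{lo}_{s-1})=1/\mathrm{lo}_s$, so $\theta_a\le\mathrm{lo}_s$.

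By induction on depth, if $\theta_u\ge\beta$, then the relays of even depth are on and those of odd depth are off. If $\theta_u\le\beta/R$, the parities are reversed. In either case we can label $D_1,\dots,D_T$ alternately "on" and "off" so that every label is correct. The last set $D_T$ is labelled "on" in the first case and "off" in the second.

We claim that $\theta_{z_t}\ge\tau$ if $D_t$ is labelled "on", and $\theta_{z_t}\le g^{-t}$ if it is labelled "off". Buyer $z_0$ has load zero, so $\tau\le\theta_{z_0}\le1=g^0$. She therefore satisfies both bounds, which starts the induction. Let $t\ge1$. The load of $z_t$ comes entirely from the good she owns.

If $D_t$ is labelled "on", then $\theta_{z_{t-1}}\le g^{-(t-1)}$ by induction. Hence
$$Q_{z_t}\le c_t\,g^{-(t-1)}\,w_{\rm on}=h/\tau ,$$
and $\theta_{z_t}\ge\tau$. If $D_t$ is labelled "off", then $\theta_{z_{t-1}}\ge\tau$ by induction. Hence
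$$Q_{z_t}\ge c_t\,\tau\,w_{\rm off}=g^t ,$$
and $\theta_{z_t}\le g^{-t}$. This proves the claim. The lemma follows from the case $t=T$ and (2). ∎

**Proof of Theorem 3.** Chen et al. (2021a) prove that finding an $\varepsilon$-approximate second-price throttling equilibrium is in PPAD for $\varepsilon\in(0,1/2)$. Taking $\varepsilon=\min\{\delta,\sigma,1/4\}$ gives membership.

For hardness, take a Pure-Circuit instance in which each node is an input of at most one gate. Create a buyer with budget $1$ for each node, and implement the gates as follows.

- For a PURIFY gate with input $u$ and outputs $v,v'$, add $\mathrm{Amp}(u,\tau/R,v)$ and $\mathrm{Amp}(u,\tau,v')$.
- For a NOR gate with inputs $u,u'$ and output $v$, add a buyer $y$ with budget $1$. She owns $G(y,u,\emptyset,c)$ and $G(y,u',\emptyset,c)$, where $c=hR^2/(2\tau^2)$. Then add $\mathrm{Amp}(y,\tau,v)$.

Each gate contributes a constant number of buyers and goods, and all bids and budgets come from a fixed finite set. Each good has at most $k$ positive bids, and these are distinct. No buyer bids on more than three goods:

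- A node buyer or chain buyer owns at most one good and sets the price on at most two.
- A buyer $y$ owns two goods and sets the price on one.
- A relay owns one good. She either has two children, or has at most one child and blocks at most one good.

Each node buyer is the output of exactly one amplifier and is only a price setter elsewhere. So Lemma 6 applies to every amplifier.

Given a $(\delta,\sigma)$-equilibrium, set $x[v]=1$ if $\theta_v\ge\tau$, set $x[v]=0$ if $\theta_v\le\tau/R^2$, and set $x[v]=\bot$ otherwise. We check that $x$ is a solution.

Consider a PURIFY gate. If $x[u]=1$, then $\theta_u\ge\beta$ for both thresholds, so both outputs are $1$. If $x[u]=0$, then $\theta_u\le\beta/R$ for both thresholds, so both outputs are $0$. In every case, either $\theta_u\ge\tau/R$, which gives $x[v]=1$, or $\theta_u<\tau/R$, which gives $x[v']=0$.

Consider a NOR gate, where $Q_y=c(\theta_u+\theta_{u'})$. If both inputs are $0$, then $Q_y\le2c\tau/R^2=h/\tau$. Thus $\theta_y\ge\tau$ and $x[v]=1$. If some input is $1$, then $Q_y\ge c\tau$. Thus $\theta_y\le2\tau/(hR^2)\le\tau/R$ and $x[v]=0$. ∎

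### 3.2 An Algorithm at and Above the Threshold

We now show that Theorem 3 extends to no other $\delta,\sigma\in(0,1)$, unless PPAD is tractable. The plan is to cap all probabilities at $\tau$ and replace the products in (1) by constants. On the threshold itself, the room for error that this leaves can be exponentially small in the input size. We therefore have to solve the resulting linear market to high precision.

**Theorem 7.** *There is a polynomial-time algorithm which, given $k\ge2$, rationals $\delta,\sigma\in(0,1)$ with $\delta+\sigma^{k-2}\ge1$, and a $k$-sparse second-price throttling game, returns a rational $(\delta,\sigma)$-equilibrium. The parameters are part of the input and are written in binary.*

For $k=2$ the condition always holds. After rounding $\delta$ down to a power of two, we obtain a $\delta$-approximate equilibrium of a two-bid game in time polynomial in its size and $\log(1/\delta)$.

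The next lemma handles the linear market.

**Lemma 8.** *Given a nonnegative rational $n\times n$ matrix $A$ and rationals $\tau\in(0,1]$ and $\varepsilon\in(0,1)$, one can compute, in time polynomial in their bit length, a rational $\theta\in(0,\tau]^n$ such that for every $i$,*
$$\theta_i(A\theta)_i\le1,\qquad\text{and}\qquad\theta_i<\tau\ \Rightarrow\ \theta_i(A\theta)_i\ge1-\varepsilon .$$

**Proof of Theorem 7.** Let
$$\Lambda=\max_i\frac1{B_i}\sum_j\sum_{\ell:\,i\succ_j\ell}b_{\ell j},\qquad\mu=\min\Big\{\delta,\ \tau,\ \frac1{2+2\Lambda}\Big\}.$$
In each term of (1), replace the product $\Pi=\prod_{a\in D(i,j,\ell)}(1-\theta_a)$ by a constant $\kappa$. Take $\kappa=1$ if $D(i,j,\ell)$ is empty, and $\kappa=1-\mu$ otherwise. This turns $Q_i(\theta)$ into $(A\theta)_i$ for a nonnegative matrix $A$ with row sums at most $\Lambda$. Apply Lemma 8 with $\varepsilon=\mu$, and let $\theta$ be the result.

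For each $i$, either $\theta_i=\tau$ or $\theta_i\Lambda\ge\theta_i(A\theta)_i\ge1/2$. In both cases $\mu\le\theta_i\le\tau$. We claim that every term satisfies
$$\frac{h}{1-\mu}\,\kappa\le\Pi\le\kappa .$$
If $D(i,j,\ell)$ is empty, this holds because $h\le1-\mu$. Otherwise $\Pi$ has between $1$ and $k-2$ factors, each in $[\sigma,1-\mu]$. Hence $h\le\sigma^{k-2}\le\Pi\le1-\mu$, as claimed.

Summing over the terms gives
$$\frac h{1-\mu}(A\theta)_i\le Q_i(\theta)\le(A\theta)_i .$$
Therefore $\theta_iQ_i(\theta)\le1$ for all $i$, and $\theta_iQ_i(\theta)\ge h$ whenever $\theta_i<\tau$. ∎

It remains to prove Lemma 8. Set
$$\xi=\frac\varepsilon4,\qquad K=\frac1\tau+\max_i\sum_\ell A_{i\ell},\qquad r=\frac\xi K,\qquad\lambda=\frac{r\xi}4 .$$
For $u\ge0$, define the perturbed load and the response to it:
$$L_i(u)=\xi+(Au)_i,\qquad F_i(u)=\min\{\tau,\ 1/L_i(u)\}.$$

We look for an approximate fixed point of $F$. This map reverses order, so its second iterate preserves order. In the inner application of $F$, we guess the set $S$ of buyers whose budgets bind:
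$$F^S_i(u)=\begin{cases}1/L_i(u)&i\in S,\\ \tau&i\notin S.\end{cases}$$
Let
$$\Gamma^S=F\circ F^S,\qquad C_S=\{u\in[0,\tau]^n:u\le\Gamma^S(u)\}.$$

**Lemma 9.** *For every $S\subseteq[n]$, the set $C_S$ is compact and convex and contains $[0,r]^n$. It has a greatest element $u^S$, and $u^S=\Gamma^S(u^S)$.*

**Proof.** With $\alpha_i=\xi+\tau\sum_{\ell\notin S}A_{i\ell}>0$, we have
$$\Gamma^S_i(u)=\min\Big\{\tau,\ \Big(\alpha_i+\sum_{\ell\in S}\frac{A_{i\ell}}{L_\ell(u)}\Big)^{-1}\Big\}.$$
For positive $x_0,\dots,x_p$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_s\frac1{x_s}\Big)^{-1}=\min\Big\{\sum_s y_s^2x_s:\ \sum_sy_s=1\Big\}.$$
This is a minimum of linear functions of $x$, so it is concave. Substituting the positive affine functions $1/\alpha_i$ and $L_\ell(u)/A_{i\ell}$, for those $\ell\in S$ with $A_{i\ell}>0$, shows that $\Gamma^S_i$ is concave. It is also continuous, so $C_S$ is compact and convex.

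All coordinates of $F^S(u)$ are at most $1/\xi$, so $L_i(F^S(u))\le K/\xi$. Since also $\tau\ge r$, we get $\Gamma_i^S(u)\ge r$. Hence $[0,r]^n\subseteq C_S$.

Because $\Gamma^S$ preserves order, $C_S$ is closed under coordinatewise maxima. A maximizer $u^S$ of $\sum_iu_i$ over $C_S$ is therefore its greatest element. Applying $\Gamma^S$ to $u^S\le\Gamma^S(u^S)$ shows that $\Gamma^S(u^S)\in C_S$, which forces equality. ∎

**Algorithm 1: Solving the Linear Market**

> **Input:** $A,\tau,\varepsilon$.
>
> **Initialize:** $S=\emptyset$.
>
> 1. Find a rational $u\in C_S$ for which $\sum_iu_i$ is within $r\lambda/2$ of its maximum over $C_S$.
> 2. Let $U=\{i\notin S:L_i(u)>1/\tau\}$. If $U\neq\emptyset$, set $S\leftarrow S\cup U$ and go to step 1.
>
> **Return:** $\theta_i=\min\{\tau,\ (1-\xi)/L_i(u)\}$ for all $i$.

To control the errors, we measure the distance between positive vectors by Thompson's metric $\rho(u,v)=\max_i|\ln(u_i/v_i)|$.

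**Lemma 10.** *The map $F$ is nonexpansive in $\rho$ on $(0,\infty)^n$, and contracts by the factor $1-r$ on $(0,1]^n$. It has a fixed point $\theta^*\in[1/K,\tau]^n$.*

**Proof.** The partial derivatives of $y\mapsto\ln L_i(e^y)$ are nonnegative and sum to $1-\xi/L_i(e^y)$. This sum is always at most $1$. On the convex set $\{y\le0\}$ we have $L_i(e^y)\le K$, so there it is at most $1-r$. Taking a reciprocal, and then a minimum with $\tau$, does not increase logarithmic distances. Finally, $F$ maps $[1/K,\tau]^n$ into itself, so Banach's fixed-point theorem applies. ∎

**Proof of Lemma 8.** *Running time.* The set $S$ grows in every round but the last, so there are at most $n+1$ rounds.

For step 1 we use the following consequence of the ellipsoid method (Grötschel et al., 1988, Section 4.3). Suppose a compact convex set is given by a membership oracle, a rational ball that it contains, and a rational ball that contains it. Then a rational point of the set that maximizes a given linear function up to a given additive error can be found in oracle time polynomial in the bit length of these data. (The weak optimization routine may return a point just outside the set. A small move toward the centre of the inner ball makes it feasible.)

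Membership of a rational point in $C_S$ can be tested exactly in polynomial time, and $[0,r]^n\subseteq C_S\subseteq[0,1]^n$. The program in each round depends only on $S$ and the input. So the algorithm runs in polynomial time.

*An invariant.* In every round, $u\le u^S$ and $u_i^S-u_i\le r\lambda/2\le(\lambda/2)u^S_i$. Hence $u$ is positive and
$$\rho(u,u^S)\le\lambda. \tag{3}$$
We claim that in every round
$$L_i(u^S)\ge1/\tau\qquad\text{for all }i\in S. \tag{4}$$
This is vacuous at the start. Suppose it holds for $S$, and let $S'=S\cup U$. For $i\in U$ we have $L_i(u^S)\ge L_i(u)>1/\tau$, so $F^{S'}(u^S)\le F^S(u^S)$. Since $F$ reverses order,
$$\Gamma^{S'}(u^S)\ge\Gamma^S(u^S)=u^S .$$
Thus $u^S\in C_{S'}$, and so $u^{S'}\ge u^S$. It follows that $L_i(u^{S'})\ge L_i(u^S)\ge1/\tau$ for all $i\in S'$, which proves (4).

*The last round.* For $i\in S$, (4) gives $F_i^S(u^S)=F_i(u^S)$. For $i\notin S$, the stopping rule gives $F_i^S(u^S)=\tau=F_i(u)$. By (3) and nonexpansiveness,
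$$\rho\big(F^S(u^S),F(u^S)\big)\le\lambda .$$
Applying $F$ to both arguments and using $u^S=\Gamma^S(u^S)$, we get $\rho(u^S,F(F(u^S)))\le\lambda$. Lemma 10 then gives
$$\rho(u^S,\theta^*)\le\lambda+(1-r)\,\rho(u^S,\theta^*),$$
so $\rho(u^S,\theta^*)\le\lambda/r$. With (3), this gives $\rho(u,\theta^*)\le2\lambda/r$. Consequently,
$$\rho(u,F(u))\le2\rho(u,\theta^*)\le4\lambda/r=\xi .$$

*The output.* We have $(1-\xi)F(u)\le\theta\le F(u)$, and therefore $(1-\xi)^2u\le\theta\le e^\xi u$. The upper bound yields
$$\theta_i(A\theta)_i\le\frac{1-\xi}{L_i(u)}\cdot e^\xi L_i(u)\le1 .$$
If $\theta_i<\tau$, then $\theta_i=(1-\xi)/L_i(u)$. The lower bound yields $L_i(\theta)\ge(1-\xi)^2L_i(u)$, so
$$\theta_i(A\theta)_i=\theta_iL_i(\theta)-\xi\theta_i\ge(1-\xi)^3-\xi\ge1-4\xi=1-\varepsilon .\qquad∎$$

## 4 Throttling in Generalized Second-price Auctions

Search platforms sell several ad positions at once. A higher bidder then pushes a buyer down the page instead of excluding her. This weakens the blockers, and we show that the threshold moves accordingly.

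Fix rational click rates $1=\gamma_1\ge\gamma_2\ge\dots\ge\gamma_k\ge0$. In a *generalized second-price* (GSP) auction (Edelman et al., 2007), the participants with positive bids are ranked by bid. The buyer in position $s$ pays $\gamma_s$ times the next participating bid, or zero if there is none.

A buyer's position depends only on the buyers above her, and her price depends only on those below her. By independence, her load is
$$Q_i(\theta)=\frac1{B_i}\sum_{j:\,b_{ij}>0}W_{ij}(\theta)\,N_{ij}(\theta). \tag{5}$$
Here $W_{ij}$ is her expected click rate on good $j$, given that she participates. The factor $N_{ij}$ is the expected highest bid among the participants ranked below her. Definition 1 and Lemma 2 apply unchanged. Let
$$w_k(\sigma)=\sum_{s=0}^{k-2}\binom{k-2}{s}(1-\sigma)^s\sigma^{k-2-s}\,\gamma_{s+1}.$$
This is the expected click rate below $k-2$ buyers who each participate with probability $1-\sigma$.

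**Theorem 11.** *Fix $k\ge3$, the click rates, and rationals $\delta,\sigma\in(0,1)$. Finding a $(\delta,\sigma)$-equilibrium of a $k$-sparse GSP throttling game is:*

1. *PPAD-hard if $\delta+w_k(\sigma)<1$, even with at most three positive bids per buyer;*
2. *solvable in polynomial time if $\delta+w_k(\sigma)>1$.*

For example, with three bids per good and $\sigma=\delta$, the threshold is $(1-\gamma_2)/(2-\gamma_2)$.

**Proof of part 1.** The reduction in Section 3.1 uses the payment rule only through Lemma 5. It uses the value of $w_{\rm on}$ only through that lemma and the inequalities $0<w_{\rm on}<h$. Redefine $w_{\rm on}=w_k(\sigma)$, which satisfies $0<\sigma^{k-2}\le w_{\rm on}<h$, and define the other constants by the same formulas.

We check that Lemma 5 still holds. The price setter has no positive bid below her, so she pays nothing. A blocker pays at most her bid. The contribution to the owner's load is $c\,\theta_\ell W$ with $W=\mathbb E[\gamma_{1+Z}]$, where $Z$ is the number of participating blockers. Thus $W=1$ when there are no blockers.

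Since the click rates are nonincreasing, $W$ is nonincreasing in each blocker's probability. So $W\le w_k(\sigma)$ when the blockers are on. When they are off, $W\ge\Pr[Z=0]\ge(1-\eta)^{k-2}=w_{\rm off}$. The reduction therefore applies as written. ∎

Part 2 is proved in Appendix A.

## 5 Conclusion and Future Work

For second-price markets with at most $k\ge3$ bids per good, $\delta$-approximate throttling equilibria pass from PPAD-complete to polynomial-time computable exactly at $\delta+\delta^{k-2}=1$. In particular, the three-bid hardness theorem of Chen et al. (2021a) holds for every constant in $(0,1/2)$, and for no larger constant unless PPAD is tractable.

Three questions remain. We have not determined the complexity of GSP equilibria on the curve $\delta+w_k(\sigma)=1$ for general click rates. Our model has no reserve prices, which would let a buyer pay when no lower bidder is present and might move the threshold. Finally, our algorithm finds one approximate equilibrium and makes no attempt to optimize revenue or welfare among them.

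## References

- D. Agarwal, S. Ghosh, K. Wei and S. You (2014). Budget pacing for targeted online advertisements at LinkedIn. *KDD*.
- S. Balseiro, A. Kim, M. Mahdian and V. Mirrokni (2017). Budget management strategies in repeated auctions. *WWW*.
- R. Chandrasekaran (1970). A special case of the complementary pivot problem. *Opsearch* 7.
- X. Chen, C. Kroer and R. Kumar (2021a). Throttling equilibria in auction markets. arXiv:2107.10923.
- X. Chen, C. Kroer and R. Kumar (2021b). The complexity of pacing for second-price auctions. arXiv:2103.13969.
- X. Chen and Y. Li (2025). Constant inapproximability of pacing equilibria in second-price auctions. arXiv:2501.15295.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos (2024). Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM*. arXiv:2209.15149.
- B. Edelman, M. Ostrovsky and M. Schwarz (2007). Internet advertising and the generalized second-price auction. *American Economic Review* 97(1).
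- T. Gawlitza and H. Seidl (2010). Computing relaxed abstract semantics w.r.t. quadratic zones precisely. *SAS*.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Y. Huang, Z. Liu and Y. Yan (2026). On the complexity of exact autobidding equilibria. arXiv:2611.04475.
- C. Karande, A. Mehta and R. Srikant (2013). Optimizing budget constrained spend in search advertising. *WSDM*.
- Z. Liu (2026). Tight inapproximability of pacing and throttling equilibria in second-price auctions. arXiv:2608.16682.
- N. Shimizu (2026). FIXP-completeness in second-price auctions. arXiv:2611.00543.

## A Appendix: Proof of Theorem 11, Part 2

Write $w=w_k(\sigma)$, so that $h<w\le1$. Put $\varepsilon=(w-h)/3$ and $q=1-\varepsilon$. We let each buyer budget as though she always held the first position:
$$\bar Q_i(\theta)=\frac1{B_i}\sum_{j:\,b_{ij}>0}N_{ij}(\theta),\qquad s_i(\theta)=\theta_i\bar Q_i(\theta),$$
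where
$$N_{ij}(\theta)=\sum_{\ell:\,i\succ_j\ell}b_{\ell j}\,\theta_\ell\prod_{a:\,i\succ_ja\succ_j\ell}(1-\theta_a).$$

As the expectation of a maximum, $N_{ij}$ is nondecreasing in $\theta$. It also satisfies $N_{ij}(q\theta)\ge qN_{ij}(\theta)$. To see this, sample participants according to $\theta$, and then retain each independently with probability $q$. The highest one below $i$ is retained with probability $q$. Consequently, for $\theta,\theta'\in[0,1]^n$,
$$q\theta'\le\theta\le\theta'\quad\Longrightarrow\quad q\,\bar Q_i(\theta')\le\bar Q_i(\theta)\le\bar Q_i(\theta'). \tag{6}$$

Property (6) is enough to run the two-step dynamics that Chen et al. (2021a) designed for two bids per good. Let $E\ge0$ be the least integer with $q^E\max_i\bar Q_i(\mathbf 1)\le1$. Start from $\theta_i=\tau q^E$ for all $i$, and perform $E$ rounds of the following steps.

1. Simultaneously, every buyer with $\theta_i<\tau$ and $s_i(\theta)<q^2$ sets $\theta_i\leftarrow\theta_i/q$.
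2. Simultaneously, every buyer with $s_i(\theta)>1$ sets $\theta_i\leftarrow q\,\theta_i$.

Every probability has the form $\tau q^e$ with an integer $0\le e\le2E$. Also $E=O\big(\varepsilon^{-1}\log(2+\max_i\bar Q_i(\mathbf 1))\big)$. So the procedure takes polynomial time in exact arithmetic.

*Budgets.* We have $s_i\le1$ initially, and we show that each round preserves this. By (6), after step 1 a buyer who was raised has $s_i<1$, and every other buyer has $s_i\le1/q$. Step 2 increases no $\bar Q_i$, and it multiplies $\theta_i$ by $q$ whenever $s_i>1$. So it restores $s_i\le1$ for all $i$.

*Progress.* Call buyer $i$ *content* if $\theta_i=\tau$ or $s_i\ge q^3$. A buyer who is content at the start of a round is content at its end. There are three cases.

- She is lowered in step 2. Then $s_i>1$ before that step, so $s_i>q^2$ after it, by (6).
- She is not lowered and starts with $\theta_i=\tau$. Then she ends with $\theta_i=\tau$.
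- She is not lowered and starts with $\theta_i<\tau$ and $s_i\ge q^3$. Then $s_i\ge q^2$ after step 1, whether or not she is raised. By (6), $s_i\ge q^3$ after step 2.

A buyer who is not content at the start of a round is raised in step 1, and hence is not lowered in step 2. If some buyer were not content after $E$ rounds, she would have been raised in every round and never lowered. She would then have $\theta_i=\tau$, a contradiction. So all buyers end up content.

*Equilibrium.* Whenever $N_{ij}(\theta)>0$, buyer $i$ has a positive bid below her on good $j$, so at most $k-2$ buyers are above her. Each of them participates with probability at most $\tau$, which gives $w\le W_{ij}(\theta)\le1$. By (5),
$$w\,s_i(\theta)\le\theta_iQ_i(\theta)\le s_i(\theta)\le1 .$$
If $\theta_i<\tau$, then $\theta_iQ_i(\theta)\ge wq^3\ge w-3\varepsilon=h$. Thus $\theta$ is a $(\delta,\sigma)$-equilibrium. ∎
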